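\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\aBH}{\hat{\alpha}_{\mathsf{BH}}}

\begin{document}

\begin{frontmatter}

\title{On a rounding argument for the Benjamini-Hochberg procedure with mid p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mid p-values are often used to gain power in multiple testing with discrete data. For Binomial and Fisher's exact tests, Chen and Sarkar stated that the false discovery rate (FDR) of the Benjamini-Hochberg procedure with independent two-sided mid p-values is at most $\pi_0\alpha/2$ plus a remainder, where $\alpha$ is the nominal level and $\pi_0$ the proportion of true nulls. This theorem is false as stated. We prove it with $\pi_0\alpha$ in place of $\pi_0\alpha/2$, which is best possible, under the same hypotheses and with a remainder no larger than theirs. The proof is short and self-contained, and also gives a lower bound. It rests on the fact that the null distribution function of a mid p-value rounds its argument to the nearest attainable size. We also disprove and repair their two sufficient conditions for FDR control.
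\end{abstract}

\end{frontmatter}

\section{Introduction}

The Benjamini-Hochberg (BH) procedure \cite{BH} loses power when test statistics are discrete. One remedy is to apply it to mid p-values \cite{Lancaster}, but then the usual guarantee on its false discovery rate (FDR) no longer applies. Heller and Gur \cite[Proposition 2.1]{HG} compared the FDRs obtained with mid and conventional p-values under independence. D\"ohler, Durand and Roquain \cite{DDR} gave FDR bounds for arbitrary null distributions, and Chen \cite{Chen} proposed a modified procedure that is valid for mid p-values. The work closest to ours is that of Chen and Sarkar \cite{CS}, on the unmodified procedure with two-sided mid p-values of Binomial tests (BT's) and Fisher's exact tests (FET's). Their Theorem~1 asserts that, under independence, its FDR satisfies
\begin{equation}\label{claim}
\aBH=A\le \tfrac12\pi_0\alpha+\hat\alpha_2,
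\end{equation}
where $A$ and $\hat\alpha_2$ are the sums defined in \eqref{sums} below. (We refer throughout to the arXiv version of \cite{CS}.)

We cannot prove \eqref{claim}, because it is false. In Example~\ref{exThm} its three members are $0.625$, $0.65$ and $0.575$. In this article we prove instead that
\begin{equation}\label{true}
\pi_0\alpha-\hat\alpha_2\le\aBH\le A\le\pi_0\alpha+\hat\alpha_2,
\end{equation}
and show that neither change to \eqref{claim} can be avoided. The argument in \cite{CS} combines a formula for the distribution function at its atoms, a quoted representation of the FDR, and a separate summation over a tail. Here all three inequalities in \eqref{true} are read off one partition of the unit interval and then averaged, and no result is quoted.

Both ingredients are known. The partition underlies the description of a mid p-value as a conditional expectation of a uniform variable \cite{HY,RHL,WangStar}, and we regard the rounding property as folklore. The averaging formula is that of \cite{BY,Sarkar}, and we prove it by the standard device of setting one p-value to zero; see \cite{HJ,WangElem}. Our contributions are the corrected statements, their short derivation and the counterexamples.

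Section~\ref{secPre} gives the setting and the rounding lemma. Section~\ref{secBounds} proves \eqref{true}, and then treats the sufficient conditions in Propositions~1 and~2 of \cite{CS}. Section~\ref{secDisc} contains a brief discussion.

\section{Preliminaries}\label{secPre}

\subsection{Notations and conventions}

As in \cite{CS}, total counts are held fixed and the two groups in an FET have equal size. Under the null, the statistic $X$ of a BT or an FET has probability function
\[
f(x)=\binom nx2^{-n}\qquad\text{or}\qquad f(x)=\binom Nx\binom N{M-x}\Big/\binom{2N}M,
\]
and we write $F$ for its distribution function. The function $f$ is symmetric about $c=n/2$ or $c=M/2$. On the support, the ratio $f(x+1)/f(x)$ equals
\begin{equation}\label{ratio}
\frac{n-x}{x+1}\qquad\text{or}\qquad\frac{(N-x)(M-x)}{(x+1)(N-M+x+1)},
\end{equation}
which is strictly decreasing. So $f$ increases strictly on its support up to $\check x=\lfloor c\rfloor$. For $t\in(0,1)$ let
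\[
y(t)=\max\{x\in\mathbb Z: x<\check x,\ F(x)\le t\}.
\]
Chen and Sarkar allow $x=\check x$ here and then assert that $y(t)<\check x$. We have built this into the definition, which changes nothing for $t<1/2$. Note that $f(y(t)+1)$ is nondecreasing in $t$.

\subsection{Two-sided mid p-values and rounding}

The two-sided mid p-value of an observation $x$ is $\varpi(x)=l(x)+e(x)/2$, where
\[
l(x)=\Pr\{f(X)<f(x)\},\qquad e(x)=\Pr\{f(X)=f(x)\}.
\]
By symmetry we need only consider support points $x\le\check x$. For these, $l(x)=2F(x-1)$, and $e(x)$ is $2f(x)$ if $x<c$ and $f(x)$ if $x=c$. Let $x(t)$ be the largest such point with $\varpi(x)\le t$, and put $d(t)=e(x(t))/2$. If there is no such point, put $d(t)=0$. Finally, let $G(t)=\Pr\{\varpi(X)\le t\}$.

\begin{lemma}\label{round}
Let $t\in(0,1)$ and $q=y(t/2)+1$. Then
\[
t-f(q)\le G(t)\le t+d(t)\le t+f(q).
\]
\end{lemma}

\begin{proof}
The intervals $J_x=[l(x),l(x)+e(x))$, for support points $x\le\check x$, partition $[0,1)$ from left to right. The variable $\varpi(X)$ equals the midpoint of $J_x$ with probability the length of $J_x$. Hence $G(t)$ is the total length of the intervals whose midpoints are at most $t$. The last of them, if any, has half-length $d(t)$, so $G(t)\le t+d(t)$.

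Since $F(\check x)\ge1/2$, the definition of $q$ gives $2F(q-1)\le t<2F(q)$, so $t\in J_q$. Thus $G(t)$ is an endpoint of $J_q$ nearest to $t$. The other two inequalities follow, because $J_q$ and all intervals before it have half-length at most $f(q)$.
\end{proof}

\subsection{Multiple testing based on mid p-values}

Consider hypotheses $H_1,\dots,H_m$ with mid p-values $\varpi_1,\dots,\varpi_m$. A subscript $i$ marks the objects defined above for the $i$th test. Let $I_0$ index the $m_0$ true nulls, let $\pi_0=m_0/m$, fix $\alpha\in(0,1)$ and put $\tau_r=r\alpha/m$.

Let $R$ be the largest $r\in\{0,\dots,m\}$ such that at least $r$ of the $\varpi_j$ are at most $\tau_r$. The BH procedure rejects those $H_j$ with $\varpi_j\le\tau_R$, and by maximality there are exactly $R$ of them. If $V$ of them are true nulls, its FDR is $\aBH=\mathbb E(V/\max\{R,1\})$. The procedure is conservative if $\aBH\le\alpha$.

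\section{FDR bounds under independence}\label{secBounds}

Let $R_i\ge1$ be the value of $R$ when $\varpi_i$ is replaced by $0$. The event $\{R_i=r\}$ is denoted by $C_r^{(-i)}$ in \cite{CS}. For functions $g_i(t)$, $i\in I_0$, write
\[
\mathcal L[g_i(t)]=\sum_{i\in I_0}\sum_{r=1}^m\frac{g_i(\tau_r)}{r}\Pr(R_i=r).
\]
The map $\mathcal L$ is linear and preserves inequalities, and $\mathcal L[t]=\pi_0\alpha$. The sums in \eqref{claim} are
\begin{equation}\label{sums}
A=\mathcal L[t+d_i(t)],\qquad\hat\alpha_2=\mathcal L[f_i(y_i(t)+1)].
\end{equation}

\begin{lemma}\label{loo}
If $\varpi_1,\dots,\varpi_m$ are independent, then $\aBH=\mathcal L[G_i(t)]$.
\end{lemma}

\begin{proof}
Clearly $R\le R_i$, so rejection of $H_i$ implies $\varpi_i\le\tau_{R_i}$. Conversely, if $\varpi_i\le\tau_{R_i}$, replacing $\varpi_i$ by $0$ does not change the number of p-values that are at most $\tau_{R_i}$. Then $R=R_i$ and $H_i$ is rejected. Therefore
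\[
\frac V{\max\{R,1\}}=\sum_{i\in I_0}\frac{\mathbf 1\{\varpi_i\le\tau_{R_i}\}}{R_i}.
\]
Take expectations, using that $R_i$ is independent of $\varpi_i$.
\end{proof}

\subsection{The corrected bound}

\begin{theorem}\label{main}
Let $\varpi_1,\dots,\varpi_m$ be independent two-sided mid p-values of BT's or of FET's with equal group sizes, and let $\beta=\mathcal L[f_i(y_i(t/2)+1)]$. Then $\beta\le\hat\alpha_2$ and
\[
\pi_0\alpha-\beta\le\aBH\le A\le\pi_0\alpha+\beta.
\]
In particular, \eqref{true} holds.
\end{theorem}

\begin{proof}
Apply $\mathcal L$ to the inequalities of Lemma~\ref{round} and use Lemma~\ref{loo}. We have $\beta\le\hat\alpha_2$ since $f_i(y_i(t)+1)$ is nondecreasing in $t$.
\end{proof}

The next example shows that both parts of \eqref{claim} fail, and that the upper bound in Theorem~\ref{main} can be attained.

\begin{example}\label{exThm}
Take $m=m_0=1$, a BT with $n=4$, and $\alpha=0.4$. The mid p-value equals $1/16$, $6/16$ or $13/16$, with probabilities $2/16$, $8/16$ and $6/16$. Also $x(\alpha)=y(\alpha)=1$. Hence
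\[
\aBH=0.625,\qquad A=0.4+f(1)=0.65,\qquad\tfrac12\pi_0\alpha+\hat\alpha_2=0.2+f(2)=0.575.
\]
If instead $\alpha=3/8$, then $\beta=f(1)=1/4$ and $\aBH=\pi_0\alpha+\beta=5/8$.
\end{example}

The failure is not confined to large $\alpha$ or to $\pi_0=1$. Fix any $\alpha$, $m$ and $m_0\ge1$, and take BT's whose totals tend to infinity. Then $\hat\alpha_2\le\sum_{i\in I_0}\max_xf_i(x)\to0$, so $\aBH\to\pi_0\alpha$ by Theorem~\ref{main}. Thus no bound $\aBH\le\gamma\pi_0\alpha+K\hat\alpha_2$ holds with constants $\gamma<1$ and $K$.

The factor $1/2$ in \eqref{claim} arises because $G(t)$ is bounded in \cite[Section 3.3]{CS} by a sum over the left tail only. Doubling that sum would give $\pi_0\alpha+2\hat\alpha_2$, which Theorem~\ref{main} improves. The equality in \eqref{claim} arises from identifying $\tau_r$ with the largest mid p-value not exceeding it.

\subsection{Conditions for Binomial tests}

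Assume from now on that $0<\pi_0<1$, and let $i_0$ index a test with the smallest total count. Propositions~1 and~2 of \cite{CS} assert that, under independence, the BH procedure is conservative if
\begin{equation}\label{cond}
f_{i_0}(x_{i_0}(\alpha))\le(1-\pi_0)\alpha/m_0,
\end{equation}
provided that this total is at least $1$ for BT's and at least $2$ for FET's. These statements also need correction.

\begin{example}\label{exBT}
Take $\alpha=0.1$, $m=3$, $I_0=\{1,2\}$ and BT's with totals $10,10,6$. Let the third statistic $X_3$ have success probability $0.005$, so that $\Pr(X_3=0)\ge0.97$. Since $\varpi_3(0)=1/64$ and $\varpi_3(1)=1/8$, condition \eqref{cond} reads $1/64\le1/60$ and holds.

For $i=1,2$ we have $\varpi_i(2)=67/1024<\tau_2$ and $\varpi_i(3)=232/1024>\tau_3$, so $G_i(\tau_2)=G_i(\tau_3)=g$ with $g=7/64$. When $X_3=0$, the procedure rejects $H_3$ and exactly those true nulls with $\varpi_i\le\tau_2$. The FDR given $X_3=0$ is therefore
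\[
\tfrac12\cdot2g(1-g)+\tfrac23g^2=g-g^2/3>0.105,
\]
and $\aBH>0.97\times0.105>\alpha$.
\end{example}

The proof in \cite{CS} compares $f_i$ with $f_{i_0}$ at a common point $x$, whereas $x_i(\alpha)$ moves with the total. We compare them at a common tail probability. Put $w(x)=F(x-1)+F(x)$, and let $\phi$ be the piecewise linear function on $[0,2]$ with vertices $(w(x),f(x))$, $x\in\mathbb Z$. It is a discrete analogue of $f\circ F^{-1}$, which is concave for log-concave densities \cite{Bobkov}.

\begin{proposition}\label{prop}
Under the assumptions of Theorem~\ref{main},
\begin{equation}\label{poly}
\aBH\le\pi_0\alpha+\sum_{i\in I_0}\phi_i(\alpha/m).
\end{equation}
For BT's, the BH procedure is conservative if $\phi_{i_0}(\alpha/m)\le(1-\pi_0)\alpha/m_0$. This condition follows from \eqref{cond} whenever $\varpi_{i_0}$ has a possible value in $[\alpha/m,\alpha]$.
\end{proposition}

\begin{proof}
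The successive slopes of $\phi$ are $\{f(x+1)-f(x)\}/\{f(x+1)+f(x)\}$, and they decrease by \eqref{ratio}. So $\phi$ is concave. It is also symmetric about $1$ and vanishes at $0$. Hence, on $(0,1]$, $\phi(t)$ is nondecreasing and $\phi(t)/t$ is nonincreasing.

We claim that $d(t)\le\phi(t)$, and may assume that $x=x(t)$ exists. If $x<c$, then $w(x)=\varpi(x)\le t$ and $d(t)=\phi(w(x))\le\phi(t)$. If $x=c$, then $w(x)=1$ and $t\ge\varpi(c)\ge1/2$, so $d(t)=\phi(1)/2\le\phi(t)$. Thus $d_i(\tau_r)\le\phi_i(\tau_r)\le r\phi_i(\alpha/m)$, and \eqref{poly} follows from $\aBH\le A$.

For BT's, Pascal's rule shows that the vertex with index $x$ for total $n+1$ is the average of the vertices with indices $x-1$ and $x$ for total $n$. Chords of a concave function lie below it, so $\phi$ is nonincreasing in $n$. Hence $\phi_i\le\phi_{i_0}$, and \eqref{poly} gives the second assertion.

Finally, suppose that $\varpi_{i_0}$ has a possible value in $[\alpha/m,\alpha]$, and let $x=x_{i_0}(\alpha)$. Then $\alpha/m\le\varpi_{i_0}(x)\le w_{i_0}(x)\le1$, so $\phi_{i_0}(\alpha/m)\le f_{i_0}(x)$.
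\end{proof}

For BT's it is therefore still enough to examine the smallest total, as Chen and Sarkar proposed. Since $\phi(t)\le t$, the bound \eqref{poly} also gives $\aBH\le2\pi_0\alpha$, in line with the known inequality $G(t)\le2t$ \cite{RHL}. No further condition is needed when $\pi_0\le1/2$.

\subsection{Conditions for Fisher's exact tests}

For FET's, \eqref{poly} shows that the BH procedure is conservative if $\phi_i(\alpha/m)\le(1-\pi_0)\alpha/m_0$ for every $i\in I_0$. Here it is not enough to examine the smallest total.

\begin{example}
In Example~\ref{exBT}, replace the BT's by FET's with $N>10$, $M_1=M_2=2N-10$ and $M_3=N$, so that $i_0=3$. Exchanging successes and failures turns the first two totals into $10$. As $N\to\infty$, the resulting null distributions tend to that of the BT with $n=10$, while
\[
\max_xf_3(x)=\binom N{\lfloor N/2\rfloor}^2\Big/\binom{2N}N\to0.
\]
Fix $N$ so large that the strict inequalities for the true nulls in Example~\ref{exBT} persist and $\max_xf_3(x)\le1/60$. Then \eqref{cond} holds, $\phi_3\le1/60$, and $\varpi_3(0)\le\tau_1$. Choose the odds ratio of the third test so small that $\Pr(X_3=0)\ge0.97$. As before, $\aBH>\alpha$.
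\end{example}

\section{Discussion}\label{secDisc}

With independent uniform null p-values, the FDR of the BH procedure is $\pi_0\alpha$. With mid p-values, each critical constant is in effect rounded to the nearest attainable size, and the FDR differs from $\pi_0\alpha$ by a weighted sum of the rounding errors. These errors can have either sign and vanish as the atoms become small, which is why the leading term cannot be halved. The rounding property and Lemma~\ref{loo} hold for any null distribution with finite support. In Theorem~\ref{main}, the shape of $f$ serves only to identify the interval containing $t$ and to bound the lengths of the intervals. Our argument does not cover dependent p-values or the adaptive procedure simulated in \cite{CS}.

\end{document}
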